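# The Mixing Time of Slice Sampling and a Criterion for Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

The slice sampler draws a random level below the target density and then a point from the set where the density exceeds this level. Its spectral gap has been bounded for several classes of targets. Such bounds do not determine how many steps are needed from a given starting point.

For every target and every starting point, we locate the total variation mixing time at an explicit integral of the level-set volume, up to an explicit error. No smoothness, moment or spectral gap assumption is made. For starting points of atypical density, such as a mode, we obtain a necessary and sufficient criterion for cutoff. The proofs rest on the fact that one step of the sampler is the resolvent of a singular Sturm-Liouville problem with zero potential.

For log-concave targets the criterion simplifies: cutoff occurs if and only if the mixing time is much larger than one plus the variance of the log-density. Started at a mode, the sampler mixes within $(\frac12+o(1))\,d\log d$ steps for every log-concave density on $\mathbb R^d$, and the constant $\frac12$ is optimal. Targets of bounded condition number always exhibit cutoff from the mode, while some log-concave targets do not.

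## 1 Introduction

Slice sampling [18] is a standard Markov chain Monte Carlo method in Bayesian machine learning. Its ideal form has no tuning parameters and serves as the reference point for its implementable variants and for Metropolis algorithms [20].

The question of how many steps it needs goes back to Roberts and Rosenthal [21]. We answer it in terms of a single function, the volume of the level sets of the target. We first recall the sampler and describe the Sturm-Liouville problem behind it. Section 2 provides a coupling needed later. Section 3 discusses earlier results and defines the quantities in which our answer is expressed. The mixing time is located in Section 4 and cutoff is characterized in Section 5. Section 6 evaluates both results for log-concave targets.

### 1.1 Recapitulation of Slice Sampling

Let $\nu$ be a $\sigma$-finite measure on a standard Borel space and let the target $\pi=e^{-W}\nu$ be a probability measure. We call $W$ the *energy*. Set
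$$v(u):=\nu\{W\le u\},\qquad u_0:=\operatorname{ess\,inf}W\ge-\infty,\qquad I:=[u_0,\infty)\cap\mathbb R .$$
If $v(u)>0$, let $\nu_u$ be the normalized restriction of $\nu$ to the *slice* $\{W\le u\}$.

**Definition 1 (slice sampler).** Let $X_0=x$ with $w:=W(x)\in I$. With independent standard exponential variables $\xi_n$, set
$$U_n=W_{n-1}+\xi_n,\qquad X_n\sim\nu_{U_n},\qquad\text{where } W_n:=W(X_n). \tag{1}$$
We write $\mathrm{TV}(n)$ for the total variation distance between the law of $X_n$ and $\pi$. The mixing time is $t(\theta):=\min\{n\ge0:\mathrm{TV}(n)\le\theta\}$.

Lebesgue measure gives uniform slice sampling, $\nu=|x|^{1-d}dx$ gives polar slice sampling [22], and $\nu$ may also be a prior. The recursion (1) makes sense for every initial energy $w\in I$, and we write $\mathbb P_w,\mathbb E_w$ accordingly. The subscript $\pi$ refers to the stationary chain.

In the stationary chain, $(X_0,U_1)$ has density $e^{-u}1\{W(x)\le u\}$. Hence $X_0$ and $X_1$ are independent with law $\nu_{U_1}$ given $U_1$. The transition operator $P$ is therefore self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$. The stationary law $m$ of $W_0$ and the stationary density $q$ of $U_1$ are
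$$m(du)=e^{-u}dv(u),\qquad q(u)=e^{-u}v(u)=\int_{z\le u}e^{z-u}\,m(dz)=\mathbb P_\pi(W_0\le u<U_1). \tag{2}$$
We write $F(u)=m(-\infty,u]$, $F_-(u)=m(-\infty,u)$ and $F_+(u)=m(u,\infty)$. Since $v$ is nondecreasing, for $y\le z$ we have
$$q(y)\le e^{z-y}q(z)\qquad\text{and hence}\qquad \frac1{q(z)}\le\frac1{q(y)}+\int_y^z\frac{du}{q(u)} . \tag{3}$$

### 1.2 The Sturm-Liouville Problem of the Energy

For bounded $\phi$, the function $f(w)=\mathbb E_w\phi(W_1)$ satisfies $(qf')(u)=e^{-u}\int_{z\le u}(f(u)-\phi(z))\,dv(z)$. Differentiating once more gives
$$f-\frac{d}{dm}\big(qf'\big)=\phi,\qquad qf'\to0\ \text{ at }\pm\infty . \tag{4}$$
So one step is the resolvent of a Sturm-Liouville operator with leading coefficient $q$, weight $m$, zero potential and Neumann boundary conditions. The problem is singular, and $m$ may have atoms and gaps. We therefore derive what we need directly from (1).

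The first fact concerns the quadratic form $\mathcal E(f):=\int f'^2q\,du$. Its proof uses a variance identity for the exponential law, cf. [8].

**Lemma 1 (estimates by the quadratic form).**

1. *If $0\le\phi\le1$, $j\ge1$ and $f_j(w):=\mathbb E_w\phi(X_j)$, then $f_j$ is Lipschitz and $\mathcal E(f_j)\le\frac1{8j}$.*
2. *If $f$ is bounded and Lipschitz and $j\ge0$, then $\mathbb E_\pi(f(W_j)-f(W_0))^2\le2j\,\mathcal E(f)$.*

*Proof of Lemma 1.* Let $\xi$ be standard exponential. If $g$ is bounded, then $f(w)=\mathbb E g(w+\xi)$ is bounded and Lipschitz with $f-f'=g$ almost everywhere. Conversely, integration by parts gives $\mathbb E(f-f')(w+\xi)=f(w)$ for every bounded Lipschitz $f$. Apply the latter to $f^2$ and use $g^2=f^2-(f^2)'+f'^2$. After integrating over $m$ we obtain
$$\mathcal E(f)=\mathbb E_\pi g(U_1)^2-\mathbb E_\pi f(W_0)^2=\mathbb E_\pi\big(g(U_1)-f(W_0)\big)^2 . \tag{5}$$

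For Statement 1 take $g(u)=\nu_u(P^{j-1}\phi)$. Then (5) equals $\langle\phi,P^{2j-1}(1-P)\phi\rangle_\pi$. This is at most $\operatorname{Var}_\pi(\phi)\max_{s\in[0,1]}s^{2j-1}(1-s)\le\frac14\cdot\frac1{2j}$.

In Statement 2 the left side is $2\langle f\circ W,(1-P^j)f\circ W\rangle_\pi$. Since $1-s^j\le j(1-s)$, it is at most $2j\,\mathbb E_\pi\operatorname{Var}(f(W_0)\mid U_1)$. The last expectation is at most the right side of (5). ∎

## 2 Monotonicity and Coalescence of Slice Samplers

Stochastic monotonicity of the slice sampler is due to [21], and coalescing monotone couplings were used for perfect simulation in [15]. We need a further consequence: a chain that starts on one side of the typical energies stays there as long as its distance to $\pi$ is close to one.

**Theorem 1 (monotonicity and coalescence).** *Chains with initial energies $w\le w'$ can be coupled such that $U_n\le U_n'$ and $W_n\le W'_n$ for all $n$. Moreover, for either sign and all $n\ge0$,*
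$$\mathbb E_wF_\pm(W_n)\le F_\pm(w)+1-\mathrm{TV}(n). \tag{6}$$

*Proof of Theorem 1.* Run the two chains independently until the first of the following events, and let them move together afterwards:

- If $U_n\ge W'_{n-1}$, replace $U'_n$ by $U_n$.
- Otherwise, if $W'_n\le U_n$, replace $X_n$ by $X'_n$.

The first replacement preserves the transition law because the exponential law has no memory. The second does so because $\nu_{U'_n}$ conditioned on $\{W\le U_n\}$ is $\nu_{U_n}$. Before any replacement we have $W_n\le U_n<W'_n\le U'_n$, so the coupling is monotone.

If the chains have not merged by step $n\ge1$, they agree with two independent copies and $W_n<W_n'$. So the distance between their laws is at most the probability that $W_n<W'_n$ for independent copies.

Now average over a second chain started from $\pi$. Bounding the distance by one if its initial energy is below $w$ gives $\mathrm{TV}(n)\le F_-(w)+\mathbb E_wF_+(W_n)$. In the same way, $\mathrm{TV}(n)\le F_+(w)+\mathbb E_wF_-(W_n)$. Since $F_-+F_+\le1$, this proves (6) for $n\ge1$. The case $n=0$ is trivial. ∎

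## 3 Slice Sampling from a Given Starting Point

Roberts and Rosenthal [21, 22] bound $\mathrm{TV}(n)$ by drift and minorization, under conditions on $v$ and on the starting point. Mira and Tierney [16] prove uniform ergodicity for bounded densities whose support has finite measure. Natarovskii, Rudolf and Sprungk [17] show that the spectral gap depends only on $v$ and is at least $1/(d+1)$ under a concavity condition on $v$. This was extended to polar slice sampling in [23] and to Student distributions in [24]. The papers [17, 24] also prove Wasserstein contraction for certain rotationally invariant targets.

A gap of order $1/d$ gives mixing in $O(d\log M)$ steps if the initial law has density at most $M\ge2$ with respect to $\pi$. This is $O(d^2)$ for an exponentially large $M$, and it gives no matching lower bound. Sharp results of the kind we seek are known for birth and death chains [5, 3] and, in terms of hitting times, for finite reversible chains [1]. From [5, 1] we take the idea of comparing mixing with the time to reach a central state. The energy chain, however, makes unbounded jumps, need not have a spectral gap, and starts at a prescribed point.

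Let $z_p:=\inf\{u:F(u)\ge p\}$ and let $a:=z_{1/2}$ be the median energy. On each side of $a$, the following function solves the homogeneous equation $(qr')'=0$:
$$r(z):=\int_z^a\frac{du}{q(u)}\quad(z\le a),\qquad r(z):=\frac1{q(a)}+\int_a^z\frac{du}{q(u)}\quad(z>a). \tag{7}$$

**Definition 2 (travel time and fluctuation scale).** Let $J$ be the one of the sets $I\cap(-\infty,a]$ and $(a,\infty)$ that contains $w$. For $0<\varepsilon\le\frac1{10}$ set
$$H:=\int_{\{z\in J:\ r(z)\le r(w)\}}r\,dm,\qquad B_\varepsilon:=\sup_{s>0}\ s\cdot m\{z\in J:\ s<r(z)\le r(w)/\varepsilon\},$$
$$R_\varepsilon:=\frac1{q(z_\varepsilon)}+\int_{z_\varepsilon}^{z_{1-\varepsilon}}\frac{du}{q(u)},\qquad \Gamma_\varepsilon:=B_\varepsilon+R_\varepsilon .$$

*Remarks.* These quantities depend only on $v$ and $w$. The supremum $B_\varepsilon$ is a truncated form of the constant in the weighted Hardy inequality [11, 14].

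If the chain starts at a mode, i.e. $w=u_0$, then
$$H=\int_{u_0}^a\frac{F(u)}{q(u)}\,du . \tag{8}$$
This is finite because $F/q\le e^{u-u_0}$ by (2), and in this case $B_\varepsilon\le H$. For every other start $r(w)$ is finite. So all four quantities are always finite.

Finally, $q\le1$ and (3) give
$$1\le\frac1{q(a)}\le R_\varepsilon\qquad\text{and}\qquad r\le R_\varepsilon\ \text{ on }[z_\varepsilon,z_{1-\varepsilon}]. \tag{9}$$

## 4 Location of the Mixing Time

**Theorem 2 (mixing time of the slice sampler).** *For every target, every starting point and $0<\varepsilon\le\frac1{10}$, set*
$$\Delta:=2\sqrt{\Gamma_\varepsilon H/\varepsilon}+2\Gamma_\varepsilon/\varepsilon^2 .$$
*Then $\mathrm{TV}(n)\ge1-5\varepsilon$ for $0\le n\le H-\Delta$, and $\mathrm{TV}(n)\le5\varepsilon$ for $n\ge H+\Delta$.*

We prove this by studying the number $T$ of steps completed before the median energy is crossed:
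$$T+1:=\begin{cases}\min\{n\ge1:U_n\ge a\}&\text{if }W_0\le a,\\ \min\{n\ge1:W_n\le a\}&\text{if }W_0>a.\end{cases}$$
Up to time $T$ the energy stays in $J$. Given the first $n$ steps, on the event $\{T\ge n\}$ the variable $T-n$ has the law of $T$ under $\mathbb P_{W_n}$. By Theorem 1, $T$ increases stochastically as the initial energy moves away from $a$ within $J$.

The first lemma identifies the Green operator of the stopped chain with
$$G\phi(w):=\int_J\min\{r(w),r(z)\}\,\phi(z)\,m(dz).$$

**Lemma 2 (visits before the crossing).** *For every $w\in J$ we have $\mathbb E_wT\le G1(w)<\infty$. If $r(w)<\infty$, then $r(W_n)1\{T\ge n\}$ is a supermartingale. If $D\subset J$ and $G1_D$ is bounded, then $A:=\sum_{n=1}^T1_D(W_n)$ satisfies*
$$\mathbb E_wA=G1_D(w),\qquad \mathbb E_wA^2=G1_D(w)+2\,G(1_D\,G1_D)(w). \tag{10}$$

*Remark.* The second identity in (10) is an instance of Kac's moment formula.

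*Proof of Lemma 2.* Let $Q\phi(w):=\mathbb E_w[\phi(W_1);T\ge1]$. Take a bounded $\phi\ge0$ and set $f=G\phi$. This is finite, because $G1(w)\le r(w)$ and because $G1(u_0)$ equals (8) if $u_0\in J$. We claim that
$$Q(\phi+f)=f. \tag{11}$$

*Case $w\le a$.* Here $f(w)=\int_w^a\Phi/q$ with $\Phi(u)=\int_{z\le u}\phi\,dm$. For $u_0<u<a$, Tonelli's theorem gives
$$\int_{z\le u}(f(z)-f(u))\,dv(z)=\int_{u_0}^ue^s\Phi(s)\,ds=e^u\Phi(u)-\int_{z\le u}\phi\,dv .$$
So $(\phi+f)\circ W$ has mean $f(u)+\Phi(u)/q(u)=(f-f')(u)$ under $\nu_u$. As $f(a)=0$, we get $Q(\phi+f)(w)=\int_w^ae^{w-u}(f-f')\,du=f(w)$.

Similarly, $\int_{z\le u}(r(z)-r(u))\,dv=\int_{u_0}^ue^sds\le e^u$. So $r\circ W$ has mean at most $(r-r')(u)$ under $\nu_u$, and $Qr\le r$.

*Case $w>a$.* Here $f(w)=\Phi(a)/q(a)+\int_a^w\Phi/q$ with $\Phi(u)=\int_{z>u}\phi\,dm$. For $u>a$,
$$\int_{(a,u]}(\phi+f)\,dv=v(u)f(u)-e^u\Phi(u),\qquad \int_{(a,u]}r\,dv=v(u)r(u)-e^u .$$
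Indeed, in each identity both sides vanish as $u\downarrow a$ and have the same Stieltjes differential. After division by $v(u)$, the right sides become $f-f'$ and $r-r'$. Integrating against $e^{w-u}du$ over $(w,\infty)$ yields $Qr\le r$. It also yields (11), since $f'\le e^u\Phi(u)/v(a)=o(e^u)$ makes the boundary term at infinity vanish.

In both cases $Qr\le r$ is the supermartingale property. Iterating (11) gives $G\phi=\sum_{n=1}^NQ^n\phi+Q^NG\phi$. With $\phi=1$ this shows $\mathbb E_wT\le G1(w)$. If $G\phi$ is bounded, then $Q^NG\phi(w)\le\|G\phi\|_\infty\mathbb P_w(T\ge N)\to0$, so $G\phi(w)=\mathbb E_w\sum_{n=1}^T\phi(W_n)$.

Taking $\phi=1_D$ gives the mean of $A$. By the Markov property, taking $\phi=1_DG1_D$ gives the expected number $\mathbb E_w\binom A2$ of pairs of visits. ∎

**Lemma 3 (the crossing time determines the distance).** *Let $n\ge0$, $j\ge1$ and $\eta:=2\varepsilon+\sqrt{R_\varepsilon/j}$. Then*
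$$\mathbb P_w(T\ge n+j)-\eta\ \le\ \mathrm{TV}(n)\ \le\ \mathbb P_w(T\ge n-j)+\eta .$$

*Proof of Lemma 3.* The interval $[z_\varepsilon,z_{1-\varepsilon}]$ has $m$-mass at least $1-2\varepsilon$.

*Lower bound.* Let $\psi(z):=\mathbb P_z(T\ge j)$ for $z\in I$. On this interval, Lemma 2 and (9) give $\mathbb E_zT\le r(z)\le R_\varepsilon$. Hence $\int\psi\,dm\le2\varepsilon+\min\{1,R_\varepsilon/j\}\le\eta$. On the other hand, $\mathbb E_w\psi(W_n)\ge\mathbb P_w(T\ge n+j)$.

*Upper bound.* The chain regenerates at the crossing. If $w\le a$, then given $T$ the overshoot $U_{T+1}-a$ is standard exponential, so $X_{T+1}$ has the law of $X_1$ under $\mathbb P_a$. If $w>a$, then given $T$ the point $X_{T+1}$ has law $\nu_a$.

Let $0\le\phi\le1$ and let $f_i$ be as in Lemma 1. On $\{T<n-j\}$, the conditional mean of $\phi(X_n)$ given $T$ is therefore $f_i(a)$ or $\nu_a(f_i\circ W)$ for some $i\ge j$. By Cauchy-Schwarz, $f_i$ varies by at most $\sqrt{R_\varepsilon\mathcal E(f_i)}$ on $[z_\varepsilon,z_{1-\varepsilon}]$. Since $\int f_i\,dm=\pi(\phi)$, Lemma 1 gives
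$$|f_i(a)-\pi(\phi)|\le2\varepsilon+\sqrt{R_\varepsilon/(8j)} .$$
Furthermore, using (9) in the last step,
$$|f_i(a)-\nu_a(f_i\circ W)|^2=\Big(\int_{u_0}^af_i'\,\frac{v}{v(a)}\,du\Big)^2\le\mathcal E(f_i)\int_{u_0}^a\frac{e^uv(u)}{v(a)^2}\,du\le\frac{\mathcal E(f_i)}{q(a)}\le\frac{R_\varepsilon}{8j}.$$
So on $\{T<n-j\}$ the conditional mean is within $\eta$ of $\pi(\phi)$. ∎

*Proof of Theorem 2.* Abbreviate $B=B_\varepsilon$ and $\Gamma=\Gamma_\varepsilon\ge B+1$. The variance of $T$ need not be finite, so we count only the visits $A$ to $D:=\{z\in J:r(z)\le r(w)/\varepsilon\}$. If $r(w)\in\{0,\infty\}$, then $A=T$. Otherwise the maximal inequality for nonnegative supermartingales gives $\mathbb P_w(A\ne T)\le\varepsilon$.

Set $M(s):=m\{z\in D:r(z)>s\}\le B/s$ and $h(s):=\int_0^sM$. Then $G1_D=h\circ r$, which is bounded. By (10),
$$\mathbb E_wA=h(r(w))=H+r(w)M(r(w))\in[H,H+B],$$
where the product is read as zero if $r(w)=\infty$. By Tonelli's theorem,
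$$G(1_DG1_D)(w)=\int_0^{r(w)}\Big(h(s)M(s)+\int_s^\infty M(y)^2dy\Big)ds .$$
The first summand integrates to $\frac12h(r(w))^2$. The second is at most $\int_0^\infty\min\{M(s),B/y\}^2dy=2BM(s)$. So (10) yields
$$\operatorname{Var}A\le(1+4B)\,\mathbb E_wA\le4\Gamma(H+\Gamma).$$
By Chebyshev's inequality, $\mathbb P_w(|T-H|\ge\Delta_0)\le2\varepsilon$ for $\Delta_0:=\Gamma+2\sqrt{\Gamma(H+\Gamma)/\varepsilon}$.

Apply Lemma 3 with $j=\lceil R_\varepsilon/\varepsilon^2\rceil$, so that $\eta\le3\varepsilon$. The claim follows since
$$\Delta_0+j\le2\sqrt{\Gamma H/\varepsilon}+\Gamma\,(2+2\varepsilon^{-1/2}+\varepsilon^{-2})\le\Delta .\qquad∎$$

## 5 Sharpness of the Transition

A sequence of targets and starting points has *cutoff* if $t(\frac12)\to\infty$ and $t(\theta)/t(1-\theta)\to1$ for every $\theta\in(0,1)$. Theorem 2 gives cutoff if $\Gamma_\varepsilon=o(H)$ for every $\varepsilon$. For the converse we must show that the transition really lasts on the order of $\Gamma_\varepsilon$ steps or longer.

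Call a start *$\theta$-cold* if $\min\{F_-(w),F_+(w)\}\le\theta$. A sequence of starts is *cold* if this minimum tends to zero. A mode is $0$-cold, and starts increasingly far out in the tails of the energy distribution are cold as well.

**Theorem 3 (lower bound on the duration of the transition).** *There is a universal constant $C$ with the following property. Let $0<\varepsilon\le\frac1{10}$ and $\theta=10^{-8}\varepsilon^2$. For every target and every $\theta$-cold start,*
$$\Gamma_\varepsilon\le C\varepsilon^{-4}\big(t(\theta)-t(1-\theta)+1\big).$$

**Corollary 1 (criterion for cutoff).** *A sequence of slice samplers with arbitrary targets and cold starts has cutoff if and only if*
$$H/\Gamma_\varepsilon\to\infty\qquad\text{for every }\varepsilon\in(0,\tfrac1{10}]. \tag{12}$$
*In that case $t(\theta)/H\to1$ for every $\theta\in(0,1)$.*

*Remark.* Even without cutoff, Theorems 2 and 3 give two-sided bounds. In the setting of Theorem 3 we have $t(5\varepsilon)\le C_\varepsilon(H+\Gamma_\varepsilon)$ and $H+\Gamma_\varepsilon\le C_\varepsilon(t(\theta)+1)$. Both follow from $\Delta\le H/2+4\Gamma_\varepsilon/\varepsilon^2$.

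*Proof of Corollary 1.* Under (12) we have $H\to\infty$ and $\Delta=o(H)$ for every $\varepsilon$, so Theorem 2 gives $t(\theta)/H\to1$. Conversely, cutoff and Theorem 3 give $\Gamma_\varepsilon=o(t(\frac12))$. Theorem 2 gives $t(\frac12)\le2H+C_\varepsilon\Gamma_\varepsilon$. Together these imply (12). ∎

For Theorem 3 we need to know that $T$ cannot concentrate on a scale much finer than $B_\varepsilon$.

**Lemma 4 (spread of the crossing time).** *If $B_\varepsilon\ge4$, then for every real $n$,*
$$\mathbb P_w\big(T\notin[n,n+B_\varepsilon/8]\big)\ge\varepsilon/324 .$$

*Proof of Lemma 4.* Let $B$ and $M$ be as in the proof of Theorem 2. Choose $s$ with $sM(s)\ge\frac34B$. Then $r(w)>\varepsilon s$. Since $M(4s)\le B/(4s)$, the set $\{z\in J:s<r(z)\le4s\}$ has mass at least $B/(2s)$.

Split this set at one of its medians into a part $D_1$ nearer to $a$ and a part $D_2$ farther from $a$, with the median included in both. Their masses $\mu_i$ satisfy $s\mu_i\ge B/4\ge1$. Let $A_i$ count the visits to $D_i$ at times $1,\dots,T$. By (10), for all $z\in J$,
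$$\min\{r(z),s\}\,\mu_i\le\mathbb E_zA_i\le4s\mu_i,\qquad \mathbb E_zA_i^2\le(1+8s\mu_i)\,\mathbb E_zA_i\le9s\mu_i\,\mathbb E_zA_i .$$
The Paley-Zygmund inequality gives
$$\mathbb P_w(A_1\ge1)\ge\varepsilon/9,\qquad \mathbb P_z(A_2>B/8)\ge1/36\quad\text{for }z\in D_1 .$$

On $\{A_1\ge1\}$, condition on the chain up to its first visit $\tau\ge1$ to $D_1$. Let $p$ be the conditional probability of $T-\tau\ge n-\tau$. Then $T<n$ has conditional probability $1-p$.

With conditional probability at least $\frac1{36}$, the chain makes $\lfloor B/8\rfloor+1$ further visits to $D_2$, the last of them at a stopping time $\tau'\le T$. At that time it is at least as far from $a$ as at time $\tau$. By monotonicity, $T-\tau'\ge n-\tau$ then holds with probability at least $p$, and this implies $T>n+B/8$.

So the conditional probability of $T\notin[n,n+B/8]$ is at least $1-p+p/36\ge1/36$. ∎

*Proof of Theorem 3.* Let $n_0:=\max\{t(1-\theta)-1,0\}$, $n_1:=t(\theta)$ and $\ell:=n_1-n_0$. These are finite by Theorem 2. Either $n_0=0$ or $\mathrm{TV}(n_0)>1-\theta$. Fix $\delta\in[\varepsilon/3000,\varepsilon]$, so that $\theta\le\delta^2/10$, and write $b=z_\delta$, $c=z_{1-\delta}$, $R=R_\delta$.

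*Step 1: the stationary chain rarely passes from $b$ to $c$.* Define
$$f(u):=\frac{e^{u-b}}{R\,q(b)}\quad(u\le b),\qquad f(u):=\frac1R\Big(\frac1{q(b)}+\int_b^{\min\{u,c\}}\frac{ds}{q(s)}\Big)\quad(u\ge b).$$
Then $f$ is bounded and Lipschitz, and $f=1$ on $[c,\infty)$. By (3), $\mathcal E(f)\le1/R$. By (2), $\int_{z\le b}f\,dm=1/R$. On the event $\{W_0\le b,\ W_\ell\ge c\}$ we have $1\le(f(W_\ell)-f(W_0))^2+2f(W_0)$. Lemma 1 thus gives
$$\mathbb P_\pi(W_0\le b,\ W_\ell\ge c)\le2(\ell+1)/R . \tag{13}$$

*Step 2: bound on $R_\delta$.* Suppose $F_-(w)\le\theta$. Then $\mathbb E_wF_-(W_{n_0})\le2\theta$, trivially if $n_0=0$ and by (6) otherwise.

The function $\psi(y):=\mathbb P_y(W_\ell\ge c)$ is nondecreasing by Theorem 1, and $\mathbb E_w\psi(W_{n_0})\ge m[c,\infty)-\theta\ge\delta-\theta$. By Markov's inequality,
$$\mathbb E_w\big[\psi(W_{n_0});\ F_-(W_{n_0})\le\delta/2\big]\ge\delta-\theta-4\theta/\delta\ge\delta/2 .$$
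So there is a $y$ with $F_-(y)\le\delta/2$ and $\psi(y)\ge\delta/2$. The left side of (13) is then at least $m[y,b]\,\psi(y)\ge\delta^2/4$, and we conclude
$$R_\delta\le8(\ell+1)/\delta^2 . \tag{14}$$
If instead $F_+(w)\le\theta$, use the nonincreasing function $\psi(y)=\mathbb P_y(W_\ell\le b)$. The same argument gives $\mathbb P_\pi(W_0\ge c,\ W_\ell\le b)\ge\delta^2/4$, and (14) follows by reversibility.

*Step 3: bound on $B_\varepsilon$.* Apply Lemma 3 with $\delta=\varepsilon/3000$ in place of $\varepsilon$ and with $j=\lceil R_\delta/\delta^2\rceil$. It shows that each of the events $\{T\ge n_1+j\}$ and $\{T<n_0-j\}$ has probability at most $\theta+3\delta\le4\delta$. (The second event is empty if $n_0=0$.)

As $8\delta<\varepsilon/324$, Lemma 4 forces $B_\varepsilon\le\max\{4,\,8(\ell+2j)\}$. By (14) this is at most a universal multiple of $\varepsilon^{-4}(\ell+1)$. The same bound for $R_\varepsilon$ follows from (14) with $\delta=\varepsilon$. ∎

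## 6 Log-Concave Targets

The criteria simplify if $v$ is log-concave. By Prékopa's theorem this holds whenever $W$ is convex and $\nu$ has a log-concave density, e.g. for Lebesgue measure or a Gaussian prior. Then $q$ is a log-concave density with variance
$$\sigma^2:=1+\operatorname{Var}_\pi W .$$
Let $F_U$ be its distribution function and $u^*$ a point where it is maximal. We use three known facts:

- **(F1)** $\min\{F_U,1-F_U\}/(\sqrt3\,\sigma)\le q\le1/\sigma$. See [2, Proposition 4.1] and [13, Lemma 5.5].
- **(F2)** The mode $u^*$ is within $\sqrt3\,\sigma$ of the mean of $q$ [10].
- **(F3)** If $e^{-W}$ is a log-concave Lebesgue density on $\mathbb R^d$, then $\operatorname{Var}_\pi W\le d$ [19, 9].

Let $K:=v/v'\in(0,\infty]$ on $(u_0,\infty)$, where $v'$ is the right derivative. This is the microcanonical temperature. Since $(\log q)'=1/K-1$, it is nondecreasing, at most one below $u^*$, and at least one from $u^*$ on.

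**Theorem 4 (simple criterion for log-concave volume).** *If $v$ is log-concave, then for every start*
$$\tfrac45\sigma^2\le\Gamma_\varepsilon\le70\,\sigma^2/\varepsilon . \tag{15}$$
*Hence $|t(\theta)-H|\le C_\theta(\sigma\sqrt H+\sigma^2)$, and cutoff from cold starts occurs if and only if $H/\sigma^2\to\infty$. Moreover $|a-u^*|\le4\sigma$, and for every $L\ge4\sigma$,*
$$H\le6\sigma(1+2L)+\int\frac{du}{|1-K(u)|}, \tag{16}$$
*where the integral runs over the points between $u^*$ and $w$ with $|u-u^*|>L$.*

**Corollary 2 (sharp dependence on the dimension).** *Consider uniform slice sampling of a log-concave density $e^{-W}$ on $\mathbb R^d$ and fix $\theta\in(0,1)$.*

1. *With $\Lambda:=\frac12\log d+\log_+\frac{w-u_0}{d}$, every start satisfies $t(\theta)\le d\Lambda+C_\theta\,d\sqrt{1+\Lambda}$.*
2. *Let $W(x)=u_0+\|x\|^p$ for any norm and a fixed $p\ge1$. As $d\to\infty$, the chain started at the mode has cutoff at time $\frac1{2p}\,d\log d$.*
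3. *Let $W\in C^2$ with $\alpha\,\mathrm{Id}\preceq\nabla^2W\preceq\kappa\alpha\,\mathrm{Id}$, where $\alpha>0$ and $\kappa$ is fixed. As $d\to\infty$, the chain started at the mode has cutoff, and*
$$\Big(\frac1{2(1+\kappa)}-o(1)\Big)d\log d\ \le\ t(\theta)\ \le\ \Big(\frac12+o(1)\Big)d\log d .$$

*Remarks.* Statement 2 with $p=1$ shows that the constant $\frac12$ in Statement 1 is optimal. With $p=2$ it gives $\frac14d\log d$ for every Gaussian. For the targets in Statement 2, the energy chain is a beta-gamma Gibbs sampler of the kind diagonalized in [4]. The other statements involve no such explicit structure.

Log-concavity alone does not imply cutoff. Take $W=u_0+\max\{|x|/2,\ |x|-d/2\}$, started at the mode. Then $u^*=u_0+d/2$ and $K\le\frac12$ below $u^*$, so (16) and (F3) give $H=O(d)$. For $y\ge0$ we have $q(u^*+y)/q(u^*)=(1+y/d)^de^{-y}\ge e^{-y^2/(2d)}$. Thus $\max q=O(d^{-1/2})$, and $\sigma^2$ has order $d$ by (F1) and (F3). By Theorem 4 there is no cutoff.

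Theorem 4 also covers the Student distribution with a fixed number $\beta>0$ of degrees of freedom. With $\gamma=2/(d+\beta)$, its volume $v\propto(e^{\gamma(u-u_0)}-1)^{d/2}$ is log-concave, and $1-K(u^*-y)=\frac\beta d(e^{\gamma y}-1)$. Under $\pi$, the variable $e^{-\gamma(W-u_0)}$ has law $\mathrm{Beta}(\beta/2,d/2)$, so $\sigma$ has order $d$. From the mode, (16) gives $H=O(d^2)$. Hence $t(\theta)$ has order $d^2$ for every small fixed $\theta$, without cutoff.

*Proof of Corollary 2.* Suppose that $g=v^{1/k}$ is concave on $I$ for some $k\le d$. By the Brunn-Minkowski inequality this always holds with $k=d$. We have $K=g/(kg')$. For $u<u'$, concavity gives $g(u')\ge g(u)+g'(u')(u'-u)$ and $g'(u')\le g'(u)$. Therefore
$$K(u')\ge K(u)+(u'-u)/k . \tag{17}$$
It follows that $|1-K(u)|\ge|u-u^*|/k$ and $u^*-u_0\le k$. In particular $|w-u^*|\le\max\{d,w-u_0\}$. By (F3) we may take $L=4\sqrt{d+1}$ in (16), which yields
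$$H\le k\Lambda+Cd . \tag{18}$$
Theorem 4 with $k=d$ now gives Statement 1.

Next suppose that $v(u_0)=0$ and that $g=v^{1/k}$ is convex for $k=d/p$ with a fixed $p\ge1$. Then (17) is reversed, and $K(u)\le(u-u_0)/k$. So $u^*-u_0\ge k$ and
$$(\log q)'(u^*-y)\le\frac y{k-y}\qquad(0<y<k).$$
Let $u=u^*-y$ with $\sqrt d\log d\le y\le d/\log d$. For large $d$ these points lie in $(u_0,a)$. Uniformly in such $y$,
$$\frac{F(u)}{q(u)}\ge\int_0^{y/\log d}\frac{q(u-s)}{q(u)}\,ds\ge\int_0^{y/\log d}e^{-(1+o(1))sy/k}\,ds=(1-o(1))\frac ky .$$
For a start at the mode, (8) thus gives
$$H\ge(1-o(1))\,\frac d{2p}\log d . \tag{19}$$
As $\sigma^2\le d+1$, Theorem 4 gives cutoff at time $H$.

In Statement 2, $v^{p/d}$ is a multiple of $u-u_0$, so both (18) and (19) apply with $k=d/p$.

For Statement 3 set $p=1+\kappa$ and place the mode at the origin. Along the ray in direction $\omega$, the function $\varphi(\varrho)=W(\varrho\omega)$ satisfies $\varrho\varphi''\le\kappa\alpha\varrho\le(p-1)\varphi'$. So $\varphi$ is an increasing concave function of $\varrho^p$. If $\varrho_\omega(u)$ is the radius of the slice in direction $\omega$, then $\varrho_\omega(u)^p$ is therefore convex in $u$. Up to a constant factor, $v^{p/d}$ is the $L^{d/p}$ norm of $\omega\mapsto\varrho_\omega(u)^p$ on the sphere. For $d\ge p$ it is convex by Minkowski's inequality, so (19) applies. The upper bound is Statement 1. ∎

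*Proof of Theorem 4.* By (2), $F=F_U+q$. Since $U_1>W_0$, also $F_U\le F_-$. Note that $\sigma\ge1$.

Wherever $F_U\le\frac12$, and in particular for $u\le a$, (F1) gives $F\le3\sigma q$. For $u\ge a$, either $F_U\ge\frac12$ and (F1) bounds $1-F_U$ directly, or $\frac12\le F\le3\sigma q$. Hence
$$F\le3\sigma q\ \text{ for }u\le a,\qquad 1-F\le1-F_U\le6\sigma q\ \text{ for }u\ge a,\qquad \frac1{q(a)}\le6\sigma . \tag{20}$$
Write $du/q=dF_U/q^2$ in (7). For $z\le a$ and $z>a$, respectively, we get
$$r(z)\le9\sigma^2\int_0^\infty\frac{ds}{\max\{s,F(z)\}^2}=\frac{18\sigma^2}{F(z)},\qquad r(z)\le6\sigma+\frac{36\sigma^2}{1-F_U(z)}\le\frac{42\sigma^2}{m[z,\infty)} .$$
Thus $B_\varepsilon\le42\sigma^2$ and $R_\varepsilon\le1/q(z_\varepsilon)+r(z_\varepsilon)+r(z_{1-\varepsilon})\le63\sigma^2/\varepsilon$. Conversely, $q\le1/\sigma$ gives
$$R_\varepsilon\ge\sigma+\sigma^2\big(F_U(z_{1-\varepsilon})-F_U(z_\varepsilon)\big)\ge\sigma+\sigma^2(1-2\varepsilon-1/\sigma)=(1-2\varepsilon)\sigma^2 .$$
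This proves (15). The statements on $t(\theta)$ and on cutoff follow from Theorem 2 and Corollary 1.

The median $a$ is within $\sigma$ of $\mathbb E_\pi W$, and the mean of $q$ is $\mathbb E_\pi W+1$. So (F2) gives $|a-u^*|\le4\sigma$.

To prove (16), we use $H\le G1(w)$. For $w\le a$ we have $G1(w)=\int_w^aF/q$. For $w>a$ we have $G1(w)\le1/q(a)+\int_a^w(1-F)/q$. By (20), the term $1/q(a)$ and the points with $|u-u^*|\le L$ contribute at most $6\sigma(1+2L)$. The remaining points lie below $u^*$ if $w\le a$, and above $u^*$ if $w>a$.

Log-concavity gives $q(u+s)\le q(u)e^{s(1/K(u)-1)}$ for all real $s$. Integrating over $s<0$ and over $s>0$, respectively, yields
$$\frac Fq=1+\frac{F_U}q\le\frac1{1-K}\quad(u<u^*),\qquad\frac{1-F}q=\frac{1-F_U}q-1\le\frac1{K-1}\quad(u>u^*).$$
This proves (16). ∎

## Summary

The total variation convergence of the slice sampler is governed by the travel time $H$ and the scale $\Gamma_\varepsilon$. Both are computed from the level-set volume and the initial energy.

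- For every target and every start, the mixing time is $H$ up to an error of order $\sqrt{\Gamma_\varepsilon H}+\Gamma_\varepsilon$ (Theorem 2).
- From cold starts, cutoff occurs if and only if $H/\Gamma_\varepsilon\to\infty$ for every $\varepsilon$ (Corollary 1).
- For log-concave targets, $\Gamma_\varepsilon$ has the order of $1+\operatorname{Var}_\pi W$ (Theorem 4). The worst-case mixing time from the mode is $(\frac12+o(1))\,d\log d$ (Corollary 2).

Necessity of the cutoff criterion is proved for cold starts only, and the numerical constants are not optimized. All results count steps of the ideal sampler with a single auxiliary level. They do not cover samplers with several levels [7] or approximate moves on the slice [12, 20], nor the cost of drawing from a slice, which for convex slices is the subject of [6].
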